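# Repeated Inverse Reinforcement Learning at Half a Mistake per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated inverse reinforcement learning, an agent acts for a human in adversarially chosen tasks and receives a demonstration whenever its policy is more than $\epsilon$ suboptimal. For $d$-dimensional rewards, Amin, Jiang and Singh bounded the number of such mistakes by $O(d^2\log(d/\epsilon))$. We show that the minimax expected number is $\frac d2\log_2(1/\epsilon)\pm O(d)$, and that it is attained in polynomial time. The leading term is half of what exponential-time voting guarantees, and about a third of what the center-of-gravity method guarantees. For demonstrations given as single trajectories, we show that a logarithmic dependence on $1/\epsilon$ is possible, but not in polynomial time if one-way functions exist.

## 1 Introduction

An agent that works for a person has to learn preferences that the person cannot write down. Amin, Jiang and Singh [1] model this as a sequence of tasks that share one hidden reward vector, and they count the tasks in which the human has to correct the agent. Their main theorem bounds this count by $O(d^2\log(d/\epsilon))$. They also prove a lower bound of $\Omega(d\log(1/\epsilon))$ for randomized agents.

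The order of their lower bound can be reached with known tools. Replacing their ellipsoid by the center-of-gravity method gives about $1.51\,d\log_2(1/\epsilon)+O(d)$ mistakes in polynomial time [2, 3, 4]. Voting over a cover of the reward space gives $d\log_2(1/\epsilon)+O(d)$ mistakes in exponential time [5, 6]. These bounds leave open the minimax value itself, and whether an efficient agent can attain it.

We settle both questions up to an additive $O(d)$. Our results are: (1) a polynomial-time agent with at most $\frac d2\log_2(1/\epsilon)+19d$ expected mistakes; (2) a matching lower bound, which also shows that the agent must randomize and must learn from rounds without a correction; and (3) a gap between efficient and unrestricted agents when demonstrations are trajectories. The improvement in (1) is asymptotic as $\epsilon\to0$, uniformly in $d$. We have not optimized the constant 19 or the degree of the polynomial, which is large.

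## 2 MDPs and linear bandits

Consider finite Markov decision processes (MDPs) with state space $\mathcal S$, discount $\gamma$ and state reward $Y$. As in [1], the value of a policy is $(1-\gamma)\,\mathbb E\sum_{h\ge1}\gamma^{h-1}Y(s_h)$. This is the inner product of $Y$ with the policy's state occupancy, a probability vector. In each task $Y=\theta_\star+R$. The dynamics, the initial distribution and $R$ are known and may vary, while $\theta_\star$ is fixed and unknown.

Normalize rewards to vanish at a reference state and drop that coordinate. A task then becomes a *linear bandit task* $(X,R)$ in dimension $d=|\mathcal S|-1$ [1, Example 1]. It has finitely many actions $a$, the policies, with feature vectors satisfying $\|x^a\|_1\le1$. The value of $a$ is $(\theta_\star+R)^\top x^a$.

There may be exponentially many actions. We access a task only through *planning calls*, which take $z\in\mathbb R^d$ and return a maximizer of $(z+R)^\top x^a$ with its feature vector. For an MDP, a planning call is a linear program. Running time counts planning calls and real arithmetic operations. Throughout, $\log$ has base 2.

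## 3 Problem setup

We use the protocol of [1, Theorem 2]. Fix $\theta_\star\in[-1,1]^d$ and $\epsilon\in(0,1/2]$. Round $t=1,2,\dots$ proceeds as follows.

1. Nature picks and reveals a task $(X_t,R_t)$, knowing $\theta_\star$ and the entire past. The human's optimal action $a_t^\star$ is fixed along with the task, with ties broken arbitrarily.
2. The agent picks an action $a_t$, possibly at random.
3. If $(\theta_\star+R_t)^\top(x_t^{a_t^\star}-x_t^{a_t})>\epsilon$, the round is a **mistake** and $a_t^\star$ is revealed. Otherwise the agent learns only that $a_t$ was **accepted**.

Within a round we drop the index $t$ and measure value in units of $\epsilon$:
$$f_{ab}(\theta)=\frac{(\theta+R)^\top(x^b-x^a)}{\epsilon},\qquad \ell_a(\theta)=\max_b f_{ab}(\theta).$$
The function $\ell_a$ is convex and nonnegative, and $f_{ab}=\ell_a-\ell_b$ is affine. Action $a$ is accepted exactly when $\ell_a(\theta_\star)\le1$.

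## 4 The challenge of reaching one half

Locating $\theta_\star$ to accuracy $\epsilon$ takes about $d\log(1/\epsilon)$ bits, so the agent must gain two bits per expected mistake. Suppose that two actions are each optimal for half of the remaining rewards. A coin flip errs half of the time and yields one bit in either case, provided that acceptance is used as information.

Three difficulties arise in general. First, several actions may be plausible, with unequal weights and many near-duplicates. We cluster them and play from the stationary distribution of a small Markov chain.

Second, a volume argument has to protect a neighborhood of $\theta_\star$. The regions kept after a mistake and after an acceptance then overlap, and the coin-flip example leaves no room for this loss. We recover it by discounting rewards under which both actions would have been accepted.

Third, a plausible policy may be hidden among exponentially many. We find a substitute for it by planning at Gaussian perturbations of the current mean.

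## 5 An optimal agent for adversarial tasks

### 5.1 Reweighting a density

Set
$$\delta=10^{-10},\qquad \lambda=500\delta,\qquad \tau=10^{-4},\qquad r=\delta\epsilon/2,$$
and let $B=\theta_\star+[-r,r]^d$. On $B$, every $f_{ab}$ and every $\ell_a$ is within $\delta$ of its value at $\theta_\star$.

The agent maintains a log-concave probability measure $\mu$, initially uniform on $[-1-r,1+r]^d$. Our potential is $\Phi=-\log\mu(B)\ge0$. Its initial value is $\Phi_1=d\log(1+1/r)$, and we put $\zeta=1/(5\Phi_1)$.

To *update by* a log-concave function $w:\mathbb R^d\to[0,1]$ means to multiply the density by $w$ and normalize. The *gain* of a round is the decrease in $\Phi$. An update by $w$ has gain at least
$$\log\frac{\inf_B w}{\int w\,d\mu}.\tag{1}$$

Define
$$S_a=\{\ell_a\le1+\delta\},\qquad M_{ab}=\{\ell_b\le\delta,\ f_{ab}\ge1-\delta\},\qquad A_{ab}=\{\ell_b\le\lambda,\ \ell_a\ge1-\delta\}.$$
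The first two sets are convex. If $a$ is accepted, then $B\subseteq S_a$. If $a$ is a mistake and $b$ is demonstrated, then $B\subseteq M_{ab}$.

**Definition 1.** An action $b$ is *heavy* if $\mu(\ell_b\le\delta)>1/4$. An action $a$ is *popular* if $\mu(\ell_a\le\lambda)\ge1/5$. An action $a$ is a *substitute* for a heavy action $b$ if $\mu(\ell_a>\lambda\mid\ell_b\le\delta)\le0.004$.

A heavy action is its own substitute. Every substitute $a$ has $\mu(\ell_a\le\lambda)\ge0.249$, so it is popular.

### 5.2 The Balanced Lottery Algorithm

**Algorithm 1.** In each round, do the following.

1. Find a pool $\mathcal P$ of popular actions that contains a substitute for $a^\star$ if $a^\star$ is heavy.
2. Let $\sigma(a,b)$ be the standard deviation of $f_{ab}$ under $\mu$. Form a graph on $\mathcal P$ that joins every pair with $\sigma\le\tau$ and no pair with $\sigma>2\tau$. Let $L$ contain one representative of each connected component, and let $\mathcal P_j$ be the component of $j\in L$.
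3. For distinct $i,j\in L$, compute a number $q_{ij}$ with
$$0.004\le q_{ij}-\max_{a\in\mathcal P_j}\mu(A_{ia})\le0.01.$$
Let $J_i=\{j\in L\setminus\{i\}:q_{ij}>1/4\}$.
4. For each $i\in L$, define a function $w_i$ and rates $\beta_{ij}\ge0$ as follows. Write $s_i=\int w_i\,d\mu$, and set $\beta_{ij}=0$ for $j\notin J_i$.
   - If $J_i=\emptyset$, let $w_i\equiv1$.
   - If $J_i=\{j\}$, let $w_i=\mathbf 1_{S_i}\exp\!\big(-\tfrac1{10}(f_{ij}-\delta)_+\big)$, and compute $\beta_{ij}\in[\log\frac1{s_i},\ \log\frac1{s_i}+\zeta]$.
   - If $|J_i|\ge2$, let $w_i=\mathbf 1_{S_i}$, and let $\beta_{ij}=\log(4q_{ij})$ for $j\in J_i$.
5. Put $\beta_i=\sum_j\beta_{ij}$. Draw the action from a distribution $p$ on $L$ that satisfies
$$\sum_i p_i\beta_{ij}=p_j\beta_j\qquad\text{for all }j\in L.\tag{2}$$
If $L$ is empty, play any action.
6. If the action $a$ is a mistake, update by $\mathbf 1_{M_{aa^\star}}$. If $a\in L$ is accepted and $J_a\ne\emptyset$, update by $w_a$. Otherwise do not update.

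Equation (2) asks for a stationary distribution of a finite continuous-time Markov chain, so it has a solution. Step 1 needs no knowledge of $a^\star$, since the set of all heavy actions always qualifies. Section 5.4 gives a fast randomized implementation.

**Theorem 1.** *For every $\theta_\star\in[-1,1]^d$ and every strategy of nature, the expected total number of mistakes of Algorithm 1 is at most*
$$\frac{\Phi_1}2+1\ \le\ \frac d2\log\frac1\epsilon+19d.$$
*This holds for an implementation whose round $t$ takes expected time $\mathrm{poly}(d,\log(1/\epsilon),\log t)$.*

Call a round *sound* if Steps 1–4 meet their specifications. The proof uses two lemmas, proved in Appendices A and B.

**Lemma 1.** *In a sound round the following hold.*

*(a) If $J_i\ne\emptyset$, then $s_i\le0.77$ and $\beta_i\le\log(1/s_i)+\zeta\le3$.*

*(b) If $b=a^\star$ is heavy, then some $j\in L$ satisfies $\mu(M_{jb})\le2^{-5}$ and $4\mu(M_{ib})\le2^{\beta_{ij}}$ for all $i\in L\setminus\{j\}$.*

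**Lemma 2.** *After $u$ updates, round $t$ can be carried out in time $\mathrm{poly}(d,\log(1/\epsilon),\log t,u)$ so that it is sound with probability at least $1-1/(6t^2)$, conditionally on the past, the task and $a_t^\star$.*

*Proof of Theorem 1.* Let $\kappa=\frac1{10}\log e<0.145$. On $S_i$ we have $f_{ij}\le\ell_i\le1+\delta$, so $w_i\ge2^{-\kappa}$ there. By (1), every round, sound or not, has gain at least $-\kappa$.

In a sound round, every update gains at least $1/5$:

- An update after an acceptance gains at least $\log(1/0.77)-\kappa>1/5$.
- A mistake by a popular action $a$ gains at least $\log(5/4)>1/5$, because $M_{aa^\star}$ is disjoint from $\{\ell_a\le\lambda\}$.
- If $L$ is empty, then $a^\star$ is not heavy, so a mistake gains at least 2.

Fix a sound round and condition on everything before the draw in Step 5. The action played now determines the outcome. For each possible action $i$, define
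$$N(i)=\text{gain}-2\cdot\mathbf 1[\text{mistake}]+\zeta\cdot\mathbf 1[\text{update}].$$
We claim that $\mathbb EN\ge0$.

First we bound $N$ for accepted actions. If $i\in L$ is accepted, then (1) and Lemma 1(a) give
$$N(i)\ge\beta_i\quad\text{whenever }w_i=1\text{ on }B.\tag{3}$$
The condition in (3) can fail only if $J_i=\{k\}$ for some $k$ with $f_{ik}(\theta_\star)>0$. In that case $\beta_i\ge\log(1/0.77)\ge2\kappa$, and
$$N(i)\ge\beta_i-\kappa\ge\beta_i/2.\tag{4}$$
In particular, $N\ge0$ for every accepted action.

If $a^\star$ is not heavy, every mistake gains at least 2, and the claim follows. Otherwise take $j$ from Lemma 1(b). Each $i\ne j$ then has $N(i)\ge-\beta_{ij}$, whether or not it is accepted. If $j$ is a mistake, then $N(j)\ge5-2\ge\beta_j$. So if $j$ is a mistake, or if (3) applies to $j$, equation (2) gives
$$\mathbb EN\ge p_j\beta_j-\sum_ip_i\beta_{ij}=0.$$

In the remaining case $j$ is accepted, $J_j=\{k\}$ and $f_{jk}(\theta_\star)>0$. Then $k$ is better than $j$, so $k$ is accepted too. By (3), (4) and equation (2) at $k$,
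$$p_kN(k)\ge\tfrac12p_k\beta_k\ge\tfrac12p_j\beta_{jk}\ge\kappa p_j.$$
Therefore
$$\mathbb EN\ge p_j(\beta_j-\kappa)+\kappa p_j-\sum_{i\ne j,k}p_i\beta_{ij}\ge0,$$
which proves the claim.

In a sound round $\mathbf 1[\text{update}]\le5\cdot\text{gain}$, so the claim gives
$$2\Pr[\text{mistake}]\le(1+5\zeta)\,\mathbb E[\text{gain}].$$
In an unsound round the same inequality holds with 3 added on the right, since the gain is at least $-\kappa$ and $5\zeta\le1$.

The gains of the first $T$ rounds sum to at most $\Phi_1$. By Lemma 2,
$$2\,\mathbb E[\text{mistakes up to }T]\le(1+5\zeta)\Phi_1+3\sum_{t\ge1}\frac1{6t^2}\le\Phi_1+2.$$
Let $T\to\infty$ and use $\Phi_1\le d\log(1/\epsilon)+35d$.

For the running time, let $n$ be the total number of unsound rounds. The bounds on the gain show that there are at most $5(\Phi_1+\kappa n)+n$ updates. Lemma 2 gives $\mathbb Ee^n\le\prod_t\big(1+\frac{e-1}{6t^2}\big)<2$. So every fixed moment of the number of updates is polynomial in $\Phi_1$, and the time bound follows from Lemma 2. ∎

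### 5.3 Lower bound

The next theorem is the binary-search construction of [1, Theorem 3], counted exactly by the standard mistake-tree argument [7, 8]. Call an agent *mistake-driven* if it draws each action afresh from a distribution determined by the current task and the record of its earlier mistakes.

**Theorem 2.** *Let $k=\lfloor\log(1/\epsilon)\rfloor$. For every agent, some $\theta_\star$ and some strategy of nature force at least $dk/2$ expected mistakes. For deterministic agents and for mistake-driven agents, they force $dk$. Both statements hold for MDPs with $d+1$ states and two actions.*

*Proof.* Restrict each coordinate of $\theta_\star$ to $2^k$ equally spaced points from $-1$ to $1$. Their spacing exceeds $2\epsilon$.

For each coordinate $j$, nature runs $k$ steps of binary search. If $m$ is the midpoint of the current block of points, it presents the features $\{0,e_j\}$ with $R=-me_j$. It then passes to the half that contains $\theta_\star(j)$. The wrong action loses $|\theta_\star(j)-m|>\epsilon$.

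The $2^{dk}$ sequences of correct actions correspond bijectively to the choices of $\theta_\star$. For uniformly random $\theta_\star$, each correct action is a fair bit independent of everything the agent has seen. This gives $dk/2$ mistakes on average, and hence at least that many for some $\theta_\star$.

Against a deterministic agent, choose each bit to contradict its answer. Against a mistake-driven agent, choose each bit to contradict an answer of positive probability, and repeat the task until the mistake occurs. In both cases the bits, and so $\theta_\star$, are determined in advance.

Finally, by [1, Lemma 2], any task with two nonnegative feature vectors of $\ell_1$ norm at most 1 is realized by an MDP with $d+1$ states and two actions. ∎

Together, Theorems 1 and 2 place the minimax value between $\frac d2\log\frac1\epsilon-\frac d2$ and $\frac d2\log\frac1\epsilon+19d$.

### 5.4 On finding the pool by planning

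Steps 2–4 only require estimating averages under $\mu$. Step 1 is harder, because a heavy action may be exactly optimal on only a tiny set of rewards. We use the following comparison of Bizeul and Klartag [9], in the sharp form that follows from Letwin's third-moment bound [10]. This form is stated in [11, Theorem 1.2]. A *gauge* is a finite, nonnegative, convex, positively homogeneous function.

**Lemma 3 (Gaussian comparison).** *There is a universal constant $C_0$ with the following property. If $\xi$ is an isotropic log-concave vector in $\mathbb R^d$, $G$ is a standard Gaussian vector and $\|\cdot\|$ is a gauge, then $\mathbb E\|G\|\le\Gamma\,\mathbb E\|\xi\|$, where $\Gamma=C_0\sqrt{\ln(ed)}$.*

The cited statement is for $d\ge2$. The case $d=1$ follows by appending an independent Gaussian coordinate. We need Lemma 3 only for the running time.

**Lemma 4.** *Let $\hat\mu$ be a probability measure with mean $\hat c$ and covariance $\hat\Sigma$ such that*
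$$\tfrac12\int f^2d\mu\le\int f^2d\hat\mu\le2\int f^2d\mu\qquad\text{for all affine }f.\tag{5}$$
*Let $\eta=1/(160\Gamma)$, and let $b$ be heavy. A planning call at $z=\hat c+\eta\hat\Sigma^{1/2}G$ returns a substitute for $b$ with probability at least $\frac12e^{-4/\eta^2}=(ed)^{-O(1)}$.*

*Proof.* Choose affine coordinates in which $\hat c=0$ and $\hat\Sigma=I$. Let $\nu$ be $\mu$ conditioned on $\{\ell_b\le\delta\}$. It is log-concave, and $\nu\le4\mu$. Write $C$, $c$ and $\Sigma$ for its support, mean and covariance.

For a unit vector $v$, (5) gives $\int(v^\top\theta)^2d\mu\le2$ and $\mathrm{Var}_\mu(v^\top\theta)\ge1/2$. The first bound implies $\|c\|_2^2\le8$. The second, with Lemma 5 in Appendix A, shows that $v^\top\theta$ has density at most $4\sqrt2$ under $\nu$. A density bounded by $D$ has variance at least $1/(12D^2)$. Hence $\Sigma\succeq I/400$.

Let $\|\cdot\|$ be the gauge of $C-c$. For $\theta\sim\nu$ we have $\|\theta-c\|\le1$. Lemma 3, applied to $\Sigma^{-1/2}(\theta-c)$, gives $\mathbb E\|\Sigma^{1/2}G\|\le\Gamma$. In distribution, $\Sigma^{1/2}G$ is $G/20$ plus an independent centered Gaussian. Jensen's inequality therefore gives $\mathbb E\|G\|\le20\Gamma$.

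Let $W=\{y:\|y\|\le\frac12,\ \|-y\|\le\frac12\}$. Markov's inequality gives $\Pr[\eta G\in W]\ge1/2$. Since $W=-W$,
$$\Pr[z\in c+W]=e^{-\|c\|_2^2/(2\eta^2)}\,\mathbb E\big[\mathbf 1_W(\eta G)\cosh(c^\top G/\eta)\big]\ge\tfrac12e^{-4/\eta^2}.$$

On this event $y=2z-c$ lies in $C$. The returned action $a$ satisfies $f_{ab}(z)\le0$ and $f_{ab}(y)\ge-\ell_b(y)\ge-\delta$. Since $f_{ab}$ is affine, $f_{ab}(c)=2f_{ab}(z)-f_{ab}(y)\le\delta$. Thus
$$\mathbb E_\nu\ell_a=f_{ab}(c)+\mathbb E_\nu\ell_b\le2\delta,$$
and $\nu(\ell_a>\lambda)\le2\delta/\lambda=0.004$. ∎

## 6 Learning from trajectories

In the trajectory protocol of [1, Section 7], the agent rolls out its policy once. It errs if it takes an MDP action $a$ at a state $s$ with $V^\star(s)-Q^\star(s,a)>\epsilon$. The human then rolls out an optimal trajectory from $s$. The bound proved in [1] uses only the visited states and is $\tilde O(d^2/\epsilon^2)$.

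If the human's first action is visible, the voting rule of [5, 6] can be applied state by state.

**Proposition 1.** *An agent that sees the first action of each demonstration can guarantee at most $d\log\lceil4/\epsilon\rceil$ mistakes.*

*Proof.* Start from an $\epsilon/4$-cover of the cube in $\ell_\infty$ with $\lceil4/\epsilon\rceil^d$ points. Say that $\theta$ approves $a$ at $s$ if $V^\star(s)-Q^\star(s,a)\le\epsilon/2$ under the reward $\theta+R$. In each state, take an action approved by the most surviving points.

When $a$ is corrected to $b$, keep the points that approve $b$ but not $a$. They are no more numerous than those that approve $a$ but not $b$, so at most half survive. The gap $V^\star-Q^\star$ is 2-Lipschitz in $\theta$ for the $\ell_\infty$ norm, so the point nearest to $\theta_\star$ always survives. ∎

This agent takes exponential time. In contrast with Theorem 1, no efficient agent has a comparable guarantee. The proof is in Appendix C.

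**Theorem 3.** *Suppose that one-way functions exist. Then no agent for the trajectory protocol both runs in probabilistic time polynomial in its input length, $\log(1/\epsilon)$ and $t$, and makes $\mathrm{poly}(|\mathcal S|,\log(1/\epsilon))$ expected mistakes. This holds with two actions, $\gamma=1/2$, dynamics that are the same in all tasks, and demonstrations that show the actions.*

## 7 Related work & conclusions

The linear bandit problem of [1] has since been studied as contextual recommendation and as online inverse linear optimization, mostly with cumulative loss as the objective. In the Euclidean setting, Gollapudi et al. [4] obtained regret $O(d\log T)$ by centroid cuts. Dewasurendra [6] and Cai et al. [12] obtained $O(d)$, and Sakaue [13] and Gupta et al. [14] obtained the optimal $O(\sqrt d)$. A regret bound by itself controls the number of mistakes only at the rate $1/\epsilon$.

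The closest mistake bound is [6, Theorem 3]. It extends the vote of Joshi et al. [5] and bounds the number of rounds with a large loss by the logarithm of a covering number. Run at a single scale, that vote makes $d\log(1/\epsilon)+O(d)$ mistakes here. By Theorem 2, no deterministic method has a smaller leading term.

For binary prediction with a finite class and full feedback, it is classical that randomization saves a factor of two over the halving bound [15, 16]. What is new here is achieving that factor for a continuum of rewards, with exponentially many actions, with demonstrations only after mistakes, and in polynomial time. Several ingredients have precedents. The protected box around $\theta_\star$ is from [1]. Log-concave reweighting was used for contextual search in [17]. Playing a stationary distribution is familiar from swap regret [18].

Our analysis uses the fact that the human flags exactly the losses above $\epsilon$. It would be interesting to know the optimal constant for a human with an imprecise threshold, and the coefficient of the remaining $O(d)$ term.

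# Appendix

## A Proof of Lemma 1

We use two standard facts [19, Section 5].

**Lemma 5.** *A nonconstant affine function of a log-concave random vector has a log-concave density. If its standard deviation is $\sigma$, this density is at most $1/\sigma$.*

In particular, if $a,a'\in\mathcal P$ are distinct and not adjacent, then
$$\mu(f_{aa'}\in I)\le2\lambda/\tau=10^{-3}\quad\text{for every interval }I\text{ of length at most }2\lambda.\tag{6}$$

**The graph.** Suppose that six members of $\mathcal P$ are pairwise nonadjacent. Their sets $\{\ell_a\le\lambda\}$ have mass at least $1/5$ each. On the intersection of two of them $|f_{aa'}|\le\lambda$, so (6) applies. Their union then has mass at least $6/5-15\cdot10^{-3}>1$, which is impossible.

Hence $|L|\le5$. Also, every shortest path has at most nine edges, because alternate vertices of a shortest path are nonadjacent. Since $\sigma(\cdot,\cdot)$ obeys the triangle inequality, $\sigma(j,a)\le18\tau$ for all $a\in\mathcal P_j$.

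**Part (a).** For each $j\in J_i$, let $a_j\in\mathcal P_j$ attain the maximum in Step 3. Then $\mu(A_{ia_j})>0.24$.

On $S_i\cap A_{ia_j}$ we have $f_{ia_j}\in[1-\delta-\lambda,\,1+\delta]$. For distinct $j,j'$, on $A_{ia_j}\cap A_{ia_{j'}}$ we have $|f_{a_ja_{j'}}|\le\lambda$. By (6), each such intersection has mass at most $10^{-3}$. Using a single $j\in J_i$, we get
$$s_i\le\mu(S_i)\le1.001-0.24<0.77.$$
Popularity gives $s_i\ge e^{-1/10}/5>1/6$, so $\log(1/s_i)+\zeta\le3$.

If $|J_i|=1$, the bound on $\beta_i$ holds by definition. Otherwise let $k=|J_i|\in\{2,3,4\}$. There are at most ten pairwise intersections, so
$$s_i+\sum_{j\in J_i}q_{ij}\le1+0.01+0.01k\le1.05.$$
By the inequality of arithmetic and geometric means,
$$s_i\prod_{j\in J_i}4q_{ij}\le4^k\Big(\frac{1.05}{k+1}\Big)^{k+1}<1.$$
Taking logarithms gives $\beta_i\le\log(1/s_i)$.

**Part (b).** Let $a\in\mathcal P_j$ be a substitute for $b$. Then $\mu(|f_{ab}|\le\lambda)\ge0.249$, so Lemma 5 gives $\sigma(a,b)\le9\lambda\le\tau$. Thus $g=f_{jb}$ has standard deviation at most $19\tau$.

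Both $j$ and $b$ are popular, so $\{g\le\lambda\}$ and $\{g\ge-\lambda\}$ have mass at least $1/5$ each. Chebyshev's inequality gives $|\mathbb E_\mu g|\le\lambda+19\sqrt5\,\tau$. Therefore
$$(\mathbb E_\mu g^2)^{1/2}\le\lambda+76\tau<0.01.\tag{7}$$
In particular $\mu(M_{jb})\le\mu(g\ge1/2)\le4\cdot10^{-4}\le2^{-5}$.

Now let $i\ne j$. The definition of a substitute gives
$$\mu(M_{ib})\le\mu(A_{ia})+0.004\le q_{ij}.$$
So $4\mu(M_{ib})\le2^{\beta_{ij}}$ holds except possibly when $J_i=\{j\}$ and $\mu(M_{ib})>1/4$. In that case we prove
$$s_i+\mu(M_{ib})\le1.\tag{8}$$
This suffices, because it gives $4\mu(M_{ib})\le4(1-s_i)\le1/s_i\le2^{\beta_{ij}}$.

Write $f=f_{ij}$, so that $f_{ib}=f+g$, and let $\sigma=\sigma(i,j)$. The convex set $H=\{g\le1/8\}$ has mass at least $0.99$ by (7). The popularity of $i$ and the bound $\mu(M_{ib})>1/4$ give, respectively,
$$\mu(H\cap\{f\le1/4\})\ge0.19,\qquad\mu(H\cap\{f\ge3/4\})\ge0.19.\tag{9}$$
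On one of these two sets, $f$ is at least $1/4$ away from its mean. Hence $\sigma\ge\sqrt{0.19}/4>0.1$, and (7) gives $\sigma(i,b)\ge\sigma/2$.

*The overlap.* On $S_i\cap M_{ib}$ we have $1-\delta\le f_{ib}\le\ell_i\le1+\delta$. By Lemma 5,
$$\mu(S_i\cap M_{ib})\le4\delta/\sigma.$$

*The discounted region.* Let $h$ be the density of $f$ under the unnormalized restriction of $\mu$ to $H$. It is log-concave by Lemma 5. The interval $\mathbb E_\mu f\pm4\sigma$ misses mass at most $1/16$. By (9), its intersections with $(-\infty,1/4]$ and with $[3/4,\infty)$ each carry $h$-mass at least $1/8$.

So $h\ge1/(64\sigma)$ at some point of each half-line. By log-concavity, the same bound holds throughout $[1/4,3/4]$. The set $Z=H\cap\{1/2\le f\le3/4\}$ therefore has mass at least $1/(256\sigma)$.

On $Z$ we have $f_{ib}\le7/8$, so $Z$ is disjoint from $M_{ib}$. Also $w_i\le e^{-(1/2-\delta)/10}<0.96$ on $Z$. It follows that, pointwise,
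$$w_i+\mathbf 1_{M_{ib}}\le1+\mathbf 1_{S_i\cap M_{ib}}-0.04\cdot\mathbf 1_Z.$$
Integrating gives
$$s_i+\mu(M_{ib})\le1+\frac{4\delta}\sigma-\frac1{6400\,\sigma}\le1,$$
which is (8). ∎

## B Proof of Lemma 2

We use log-concave sampling in the following standard form [19, 20], with an interior starting ball found by the ellipsoid method [21]. Suppose a convex body has a separation oracle, lies in a known ball of radius $r_1$, and contains some ball of radius $r_0$. Suppose $F$ is log-concave on the body, can be evaluated, and takes values in $[e^{-u},1]$. Then the density proportional to $F$ can be sampled to total variation error $\alpha$ in time $\mathrm{poly}(d,u,\log(r_1/r_0),\log(1/\alpha))$.

This applies to $\mu$, whether or not earlier rounds were sound. Its support lies in $[-2,2]^d$ and contains $B$. On the support, its unnormalized density is a product of $u$ factors in $[e^{-1/10},1]$. One planning call per stored task gives the value and a subgradient of each relevant $\ell_a$, which provides both oracles.

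We describe the round using exact samples. Each of the following four stages uses $\mathrm{poly}(d,1/\zeta,\log t)$ samples or planning calls, and can be made to fail with probability at most $1/(30t^2)$.

1. Take an empirical measure $\hat\mu$ satisfying (5). In isotropic coordinates, it suffices to estimate each first and second moment to within $1/(2d+2)$. The exponential tails of log-concave marginals give the stated sample size.
2. Make $O(e^{4/\eta^2}\log(2t))$ independent planning calls as in Lemma 4. The action $a_t^\star$ was fixed before these draws. So if it is heavy, one of the calls returns a substitute with the required probability.
3. With fresh samples, estimate $\mu(\ell_a\le\lambda)$ to within $0.02$ for each returned action, and keep those with estimate at least $0.22$. Every kept action is popular, and every returned substitute is kept. Join two kept actions if $f_{ab}$ has standard deviation at most $\sqrt2\,\tau$ under $\hat\mu$. By (5), this graph meets Step 2.
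4. With fresh samples, estimate each $\mu(A_{ia})$ to within $0.003$, maximize over the component, and add $0.007$ to obtain $q_{ij}$. When $J_i=\{j\}$, estimate $\log(1/s_i)$ to within $\zeta/2$ and add $\zeta/2$ to obtain $\beta_{ij}$. Hoeffding's inequality suffices for both, since $s_i>1/6$.

We clip the estimates of $s_i$ to $[1/6,1]$, so the rates are finite and nonnegative even if a stage fails. We choose the sampling errors to sum to at most $1/(30t^2)$, so the total failure probability is at most $1/(6t^2)$. Finally, (2) is solved by linear algebra on a closed communicating class of the chain. ∎

## C Proof of Theorem 3

One-way functions yield pseudorandom functions $F_k:\{0,1\}^n\to\{0,1\}$ with keys $k\in\{0,1\}^n$. No probabilistic polynomial-time algorithm with oracle access distinguishes $F_k$, for random $k$, from a random function with constant advantage [22, 23]. We evaluate $F_k(x)$ inside an MDP, in the spirit of the circuit encoding of [24].

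By De Morgan's laws and padding, there is a polynomial-size layered circuit of binary AND and OR gates, of some depth $D$, whose inputs are the literals of $k$ and $x$. Its two outputs are the indicators of $F_k(x)=0$ and $F_k(x)=1$.

**The MDP.** Create one state for each input and each gate. Input states are absorbing, with reward equal to the literal's truth value. This reward is supplied by $\theta_\star$ for literals of $k$, and by $R$ for literals of $x$. Gate states have reward 0, and $\theta_\star$ vanishes outside the literals of $k$.

Put $U(s)=\frac12Y(s)+\frac12V^\star(s)$, so that $Q^\star(s,a)$ is the expectation of $U$ at the next state. Then $U=Y$ at absorbing states and $U=V^\star/2$ at gates. We arrange that a wire of layer $h$ carrying the bit $y$ has $U=\alpha_h+4^{-h}y$, starting from $\alpha_0=0$.

Add absorbing states $c_h$ and $c_h'$ with task rewards $\alpha_h+4^{-h}/2$ and $\alpha_h+4^{-h}$. The gates of layer $h+1$ have the following transitions.

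- At an AND gate, one action moves to a uniformly random input of the gate, and the other moves to $c_h$.
- At an OR gate, each action selects one input of the gate, and moves to that input or to $c_h'$ with equal probability.

In both cases $V^\star=\alpha_h+4^{-h}(1+y)/2$, where $y$ is the gate's output. So the invariant holds with $\alpha_{h+1}=\alpha_h/2+4^{-h-1}$.

At the initial state, action $e\in\{0,1\}$ moves with probability $2^{-n}$ to the output gate for $F_k(x)=e$. Otherwise it moves to an absorbing reference state. The optimal action is $F_k(x)$, and the other action has gap $2^{-n}4^{-D}$. Let $\epsilon$ be half of this gap. Then $|\mathcal S|$ and $\log(1/\epsilon)$ are polynomial in $n$, and only $R$ depends on $x$.

**The reduction.** Suppose an efficient agent makes at most $m=\mathrm{poly}(n)$ expected mistakes. Given an oracle, run the agent on $T=4m$ tasks with distinct $x$. Treat the oracle's value at $x$ as the optimal first action, and let every trajectory move to the reference state. Output 1 if the agent's first action was wrong in a uniformly chosen round.

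If the oracle is $F_k$, this simulation can be coupled with the real interaction so that they differ with probability at most $2T2^{-n}$. The output is then 1 with probability at most $1/4+2T2^{-n}$. If the oracle is a random function, the output is 1 with probability exactly $1/2$. This contradicts pseudorandomness. ∎
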